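# Contrastive Matching Needs Exponentially Many Candidates for Almost Every Memoryless Source

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss with $K$ candidates cannot report more than $\log K$ nats of information. It might nevertheless select the most informative representation. We show that under a rate budget it almost never does. For memoryless finite sources, we determine what InfoNCE optima retain among all randomized encoders. They solve a single-letter bottleneck problem in which a risk-averse score replaces expected log likelihood. We then compare this problem with prediction. On any alphabets, for Lebesgue-almost every source and budget, every optimum with a fixed or subexponential candidate count has predictive regret proportional to the input length $n$. Regret becomes sublinear at $K=e^{nB}$, where $B$ is the information bottleneck value. Apart from finitely many exponents, it does so no earlier. The loss can be nearly total: for some sources, prediction converts almost the whole budget into information about the target, while every matching optimum retains little more than $\log K$ nats.

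## 1 Introduction

InfoNCE trains a representation to pick its own target out of a list of $K$ candidates. Its usual justification is that the resulting score bounds mutual information from below (van den Oord et al., 2018). The score never exceeds $\log K$ (Poole et al., 2019), and distribution-free lower bounds computed from samples have a similar ceiling (McAllester & Stratos, 2020). These results limit the measurement of information. Training only has to choose an encoder, and a loose bound can still have the right maximizer.

Anonymous (2026) shows that the maximizer can be wrong when capacity is limited. The sources there are designed so that several requests compete for one code, and the matching optimum is found among linear codes of a Gaussian model. That work leaves the best unrestricted matching code undetermined and closes by asking how often such losses occur. We address both questions for memoryless sources. Disagreement turns out to be the rule, even with a single request.

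Suppose each input letter has two independent parts. One is a large symbol, which the target copies 99% of the time and otherwise replaces by noise. The other is a long string of bits, each reaching the target through a very noisy channel. The budget is just enough for the symbol. Storing it turns about 99% of the budget into predictive information. Two-candidate matching instead spends nearly everything on the bits and can retain about 1%. A match fails when noise wipes out the stored feature. Enlarging the symbol does not make that event rarer, whereas adding weak bits does.

Feature suppression has been studied through shortcuts, competing features and optimization bias (Chen et al., 2021; Robinson et al., 2021; Xue et al., 2023). Ryu et al. (2025) identify the divergence that InfoNCE measures for a given pair of distributions. The closest coding results are by Wu & Joudeh (2025a,b), who bound error exponents for oblivious relaying and find the exact exponent for excess log loss under fixed-length compression. Tang & Han (2026) compare a Chernoff bottleneck with the information bottleneck, assuming that their optimizers differ. Our main task is to prove such a difference.

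Section 3 characterizes the information kept by matching optima. Section 4 proves that disagreement is generic and locates the candidate count at which it ends. Section 5 gives the exact worst-case guarantee. The appendices contain the proofs.

## 2 Matching and prediction under one budget

The pairs $(Y_i,X_i)$, $i\le n$, are independent, with $Y_i\sim p$ and $X_i\sim W(\cdot\mid Y_i)$ on finite alphabets $\mathcal Y,\mathcal X$. All entries of $p$ and $W$ are positive, and the rows of $W$ are distinct. Put $q=pW$. Logarithms are natural.

A possibly randomized encoder sees $Y^n$ and stores a discrete code $Z$. Fix $0<R<H(p)$. The budget is either

$$I(Y^n;Z)\le nR\qquad\text{or}\qquad H(Z)\le nR.$$

The first is the constraint of the information bottleneck (Tishby et al., 1999). The second limits average code length, as in contrastive compression (Dubois et al., 2021). Every result holds for either choice.

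The best predictor of $X^n$ has log loss $H(X^n)-I(X^n;Z)$. Let

$$B(R)=\max\{I(X;U): U-Y-X,\ I(Y;U)\le R\}.$$

Every code within budget has $I(X^n;Z)\le nB(R)$ (Witsenhausen & Wyner, 1975), and this is attainable up to $o(n)$. The *predictive regret* is

$$\Delta(Z)=nB(R)-I(X^n;Z).$$

For matching, $X^n$ is placed at a uniform position among $K-1$ independent negatives drawn from $q^n$. A critic sees $Z$ and the list, and predicts the position. Write $L(Z)$ for its minimum expected log loss. This is the population InfoNCE loss with an unrestricted critic, and it satisfies

$$L(Z)\ge\log K-I(X^n;Z).\tag{1}$$

We allow $K=K_n\ge2$ with $n^{-1}\log K_n\to\kappa\in[0,\infty)$. The case $\kappa=0$ includes every fixed or polynomial candidate count.

The *matching excess* is $\mathcal E(Z)=L(Z)-L(Y^n)$. A sequence of codes within budget is *matching-optimal* if its excess is within a factor $1+o(1)$ of the infimum over the budget. Exact minimizers of $L$ are included.

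## 3 What every matching optimum retains

An *allocation* $\tau$ is a probability measure on distributions $\pi\in\mathcal P(\mathcal Y)$ with mean $p$. It is the law of the posterior of $Y$ given a single-letter code $U$. Its rate and predictive information are

$$r(\tau)=\int D(\pi\|p)\,d\tau=I(Y;U),\qquad I(\tau)=\int D(\pi W\|q)\,d\tau=I(X;U).$$

The allocation $\tau_{\rm id}$ corresponds to $U=Y$. For $0<\rho\le1$, define

$$\varphi_\rho(\pi)=\max_{t\in\mathcal P(\mathcal X)}\ -\sum_y\pi(y)\log\sum_xW(x\mid y)\Big(\frac{q(x)}{t(x)}\Big)^{\rho},\qquad G_\rho(\tau)=\int\varphi_\rho\,d\tau,\tag{2}$$

and put $\varphi_0=0$. A prediction $t$ gains $\log(t(X)/q(X))$ over the marginal. Log loss values the mean of this gain. The quantity $\varphi_\rho/\rho$ values its exponential certainty equivalent given $Y$, with risk aversion $\rho$. Finally, set

$$e_\kappa(\tau)=\max_{0\le\rho\le1}\{G_\rho(\tau)-\rho\kappa\},\qquad E(R,\kappa)=\max_{r(\tau)\le R}e_\kappa(\tau),$$

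and let $\mathcal O(R,\kappa)$ be the compact set of maximizing allocations.

**Theorem 1 (Matching solves a risk-averse bottleneck).**

*(a) If $\kappa<B(R)$, then $E(R,\kappa)>0$ and $\inf\mathcal E(Z)=e^{-nE(R,\kappa)+o(n)}$. For any codes within budget that attain this exponent, including all matching-optimal sequences, every limit point of $I(X^n;Z)/n$ lies in*

$$\Big[\min_{\tau\in\mathcal O(R,\kappa)}I(\tau),\ \max_{\tau\in\mathcal O(R,\kappa)}I(\tau)\Big].$$

*(b) For every $\kappa$, matching-optimal sequences satisfy $I(X^n;Z)\ge n\min\{\kappa,B(R)\}-o(n)$.*

When the maximizing allocation is unique, part (a) gives the retained information exactly to first order. At $\kappa=0$ the criterion is $G_1$. Raising a subexponential candidate count therefore leaves the optimal allocations unchanged.

The proof reveals the input coordinates in random order and records the posterior of each next coordinate. With high probability, these posteriors bound the matching loss of the realized input from below. The bound survives the erasure of a small fraction of the revealed coordinates. An optimal code must therefore gain almost nothing from dependence between coordinates, which determines its predictive information (Appendix B).

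The same argument treats a request that arrives after encoding. Request $j$, from a finite set, has a fixed positive probability and selects a positive channel $W_j$, whose rows may repeat. Its negatives come from $(pW_j)^n$. Write $X_j^n$, $I_j$ and $e^j_\kappa$ for the corresponding quantities.

**Proposition 2 (Request frequencies drop out).** *Let $E=\max_{r(\tau)\le R}\min_je^j_\kappa(\tau)$, and suppose $0<E<\min_je^j_\kappa(\tau_{\rm id})$. The optimal matching excess is $e^{-nE+o(n)}$. For matching-optimal sequences, every limit point of $(I(X_j^n;Z)/n)_j$ lies in the convex hull of the vectors $(I_j(\tau))_j$ of the maximizing allocations.*

Anonymous (2026, Theorem 9) finds this indifference to frequency for linear codes of two Gaussian blocks. Here it holds over all encoders, with arbitrary overlap between requests.

## 4 Agreement needs exponentially many candidates

Different objectives can share a maximizer, so Theorem 1 does not yet imply any regret. Neither bottleneck problem has a closed-form solution in general. The main result separates them without solving either.

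**Theorem 3 (The candidate threshold for almost every source).** *Fix any alphabets with at least two letters each. For Lebesgue-almost every $(p,W,R)$ with $0<R<H(p)$, there is a finite set $F\subset(0,B(R))$ with the following properties.*

*(a) If $\kappa\in[0,B(R))\setminus F$, there is $c>0$ such that every matching-optimal sequence has $\liminf\Delta(Z)/n\ge c$. In particular, this holds for every fixed or subexponential $K$.*

*(b) If $\kappa\ge B(R)$, every matching-optimal sequence has $\Delta(Z)=o(n)$.*

Selecting the most informative code thus takes as many candidates, on the exponential scale, as certifying its information through (1). The regret concerns the stored code, so no choice of predictor can remove it.

The proof uses two ways to change a source. One changes the input distribution with the channel fixed, and preserves the posteriors that prediction selects. The other also tilts the channel, and preserves the posteriors that matching selects. Agreement on a set of positive measure would let us alternate these changes while two fixed posteriors stay stationary for both problems. Analytic continuation then reaches a source in which some target letters are arbitrarily rare. There, prediction and matching require one number to equal two different means of the same pair of values. For $\rho=1$ these are the logarithmic and geometric means (Appendix C).

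## 5 How much information can be lost

Theorem 3 does not say how large $c$ is. In the worst case, the elementary guarantee in Theorem 1(b) is all that holds.

Call a source *additive* if $\mathcal X=\mathcal Y$ is a finite abelian group, $p$ is uniform, and $W(x\mid y)$ depends only on $x-y$. For these sources, Theorem 1 also holds under the *fixed-length* budget, in which $Z$ takes at most $e^{nR}$ values (Appendix B.4).

**Theorem 4 (The candidate ceiling is the exact guarantee).** *Let $0\le\theta<1$ and $0<\epsilon<1-\theta$. There are an additive source and a budget $R$ with $B(R)\ge(1-\epsilon)R$ such that, at $\kappa=\theta R$, every matching-optimal sequence satisfies*

$$\theta R\le\liminf\frac{I(X^n;Z)}n\le\limsup\frac{I(X^n;Z)}n\le(\theta+\epsilon)R.$$

*This holds under each of the three budgets.*

At $\theta=0$, matching retains an arbitrarily small fraction of what prediction retains. The source is the one described in the introduction (Appendix D).

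## 6 Conclusion

Under a rate budget, InfoNCE selects codes by a risk-averse form of prediction. For almost every memoryless source this discards a positive fraction of the attainable information, until the logarithm of the candidate count reaches that information.

The results concern population optima for long inputs, with targets as candidates. Below the threshold the losses being compared are exponentially small, so the theorems describe what the objective prefers and not where training stops. We have not proved Theorem 3 under a fixed-length budget, where atypical inputs can dominate the loss. The size of the effect on natural data also remains open.

## References

Anonymous. How training objectives allocate predictive information. Submission to ICLR 2027, 2026.

T. Chen, C. Luo, and L. Li. Intriguing properties of contrastive losses. *NeurIPS*, 2021.

I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

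Y. Dubois, B. Bloem-Reddy, K. Ullrich, and C. J. Maddison. Lossy compression for lossless prediction. *NeurIPS*, 2021.

R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*, 11:3–18, 1965.

H. Hsu, S. Asoodeh, S. Salamatian, and F. P. Calmon. Generalizing bottleneck problems. arXiv:1802.05861, 2018.

W. Kang and N. Liu. An upper bound on the error exponent in lossless source coding with a helper. *IEEE Information Theory Workshop*, 2018.

S. Łojasiewicz. *Introduction to Complex Analytic Geometry*. Birkhäuser, 1991.

D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19:385–403, 2008.

B. Poole, S. Ozair, A. van den Oord, A. A. Alemi, and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

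P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

J. Robinson, L. Sun, K. Yu, K. Batmanghelich, S. Jegelka, and S. Sra. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

J. J. Ryu, P. Yeddanapudi, X. Xu, and G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.

D. Tang and G. Han. Mutual information constrained Chernoff bottleneck. arXiv:2609.37994, 2026.

N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

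H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 21:493–501, 1975.

H. Wu and H. Joudeh. Error exponents for oblivious relaying and connections to source coding with a helper. arXiv:2505.00567, 2025a.

H. Wu and H. Joudeh. Exponential error bounds for information bottleneck source coding problems. arXiv:2510.08364, 2025b.

Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, and B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. *ICML*, 2023.

## A The single-letter criterion

Products, ratios, powers and logarithms of vectors are coordinatewise, and $\cdot$ is the inner product. For a vector $a$ on $\mathcal X$, write $(Wa)(y)=\sum_xW(x\mid y)a(x)$. Let $w$ be the smallest entry of $W$.

**Lemma 5 (The tilted channel).** *The maximizer $t=t_{\rho,\pi}$ in (2) is unique and positive. Put*

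$$A_{\rho,\pi}=W(q/t)^\rho,\qquad V_{\rho,\pi}(x\mid y)=\frac{W(x\mid y)(q(x)/t(x))^\rho}{A_{\rho,\pi}(y)}.$$

*Then $t=\pi V$, and $V$ attains the minimum in*

$$\varphi_\rho(\pi)=\min_{V'}\{D(V'\|W\mid\pi)+\rho D(\pi V'\|q)\}.\tag{3}$$

*With $V=W$ and $t=\pi W$ at $\rho=0$, both are continuous on $[0,1]\times\mathcal P(\mathcal Y)$. Moreover $V\ge w^3$ entrywise and $\partial_\rho\varphi_\rho(\pi)=D(t\|q)$.*

*Proof.* Each inner logarithm in (2) is a log-sum-exp of the functions $-\rho\log t(x)$, with positive weights. The objective therefore has negative definite Hessian and tends to $-\infty$ at the boundary. Its stationarity condition is $t=\pi V$.

For any $V'$, Jensen's inequality gives

$$-\pi\cdot\log A\le D(V'\|W\mid\pi)+\rho\,(\pi V')\cdot\log(t/q)\le D(V'\|W\mid\pi)+\rho D(\pi V'\|q).$$

Both steps are equalities at $V'=V$, proving (3).

Stationarity reads $t(x)^{1+\rho}=q(x)^\rho\sum_y\pi(y)W(x\mid y)/A(y)$. Hence $t(x)/t(x')\ge w$. The coordinates of $q/t$ then have ratios at least $w^2$, so $V\ge w^3$, and $V\to W$ uniformly as $\rho\to0$. Uniqueness gives continuity elsewhere. The envelope theorem gives the derivative. □

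Thus $G_\rho(\tau)$ is concave, nondecreasing and continuously differentiable in $\rho$. Its derivative $G'_\rho(\tau)$ equals $I(\tau)$ at zero. It follows that $E(R,\kappa)>0$ exactly when $\kappa<B(R)$.

**Lemma 6 (The budget binds).** *The maxima of $I$ and of $G_\rho$, $\rho>0$, are concave and strictly increasing in $R\in[0,H(p)]$. If $E(R,\kappa)>0$ and $R'<R<H(p)$, then $E(R',\kappa)<E(R,\kappa)<e_\kappa(\tau_{\rm id})$.*

*Proof.* The objectives and the rate are linear in $\tau$, which gives concavity. We have $\varphi_\rho(\pi)\le\sum_y\pi(y)\varphi_\rho(\delta_y)$, with equality only if one $t$ is optimal for every $y$ in the support of $\pi$. The optimizer for $\delta_y$ is proportional to $(q^\rho W(\cdot\mid y))^{1/(1+\rho)}$, so equality forces those rows of $W$ to coincide.

Hence $G_\rho(\tau)<G_\rho(\tau_{\rm id})$ for $\tau\ne\tau_{\rm id}$. Strict convexity of divergence gives the same for $I$. Mixing an optimizer with $\tau_{\rm id}$ proves the strict inequalities. □

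## B Optimal matching over all encoders

Let $\lambda(y,z)$ be the expected loss of the Bayes critic for code value $z$, given $Y^n=y$. Let $\lambda_0(y)$ be the same quantity for the uncompressed input. Log loss is proper, so

$$\lambda(y,z)\ge\lambda_0(y),\qquad\mathcal E(Z)=\mathbb E[\lambda(Y^n,Z)-\lambda_0(Y^n)].\tag{4}$$

### B.1 Codes that attain the exponent

For a sequence of posteriors $\pi_1,\dots,\pi_n$, use the critic that normalizes the scores $s(x)=\prod_it_{\rho,\pi_i}(x_i)/q(x_i)$ over the list. Each negative has mean score one. Following Gallager (1965), apply $\log(1+u)\le\rho^{-1}\log(1+u^\rho)$ and Jensen's inequality. The expected loss given $Y^n=y$ is at most

$$\rho^{-1}\log\Big(1+K^\rho\prod_iA_{\rho,\pi_i}(y_i)\Big).\tag{5}$$

Take a finitely supported $\tau$ with $r(\tau)<R'<R$, and $\delta>0$. Say that $(\pi_i)$ *covers* $y$ if $\prod_iA_{\rho,\pi_i}(y_i)\le e^{-n(G_\rho(\tau)-\delta)}$. Apply the rate–distortion theorem (Csiszár & Körner, 2011) with distortion $\log A_{\rho,\pi}(y)$. It gives at most $e^{nR'}$ sequences that cover $Y^n$ with probability $1-o(1)$.

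Store a covering sequence when there is one, and store $Y^n$ otherwise. Then $H(Z)\le nR'+o(n)$, so both budgets hold for large $n$. Inputs stored in full have no excess. By (5),

$$\mathcal E(Z)\le\rho^{-1}K^\rho e^{-n(G_\rho(\tau)-\delta)},\qquad\limsup\frac{L(Z)}n\le\Big[\kappa-\frac{G_\rho(\tau)-\delta}\rho\Big]_+.$$

Carathéodory's theorem allows finite support, and mixing with the point mass at $p$ makes the rate inequality strict. Optimizing the first bound gives $\inf\mathcal E\le e^{-nE(R,\kappa)+o(n)}$ when $\kappa<B(R)$.

In the second bound, let $\delta\to0$, then $\rho\to0$, and optimize $\tau$. This gives $\inf L\le n[\kappa-B(R)]_++o(n)$. Together with (1), it proves Theorem 1(b).

### B.2 A converse for the realized input

Fix $\varepsilon=w^3$. Order the coordinates by independent uniform times in $[0,1]$. Independently erase each $Y_i$ with probability $\varepsilon$, obtaining $Y_i'$. Let $\pi_i$ be the posterior of $Y_i$ given $Z$, the order, and the $Y_j'$ that precede $i$. Put

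$$\hat\tau=\frac1n\sum_i\delta_{\pi_i}.$$

The formulas for $r,I,G_\rho,e_\kappa$ extend continuously to measures whose mean is not $p$.

The next proof changes measure with a channel that depends on the auxiliary variable. That device appears in the converse of Wu & Joudeh (2025b); see also Kang & Liu (2018). We need a version that holds with high probability and tolerates erasures.

**Lemma 7 (Sequential posteriors bound the loss).** *For any sequence of codes, the mean of $\hat\tau$ tends to $p$ in probability. For every $\delta>0$, with probability tending to one,*

$$\lambda(Y^n,Z)\ge e^{-n(e_\kappa(\hat\tau)+\delta)}.$$

*Proof.* Condition on the order and relabel it as $1,\dots,n$.

**Averaging.** Suppose the uniformly bounded functions $f_i$ on $\mathcal Y$ are determined by $\pi_i$. Compare

$$\sum_if_i(Y_i)\,\mathbf 1\{i\text{ is not erased}\}/(1-\varepsilon)$$

with $\sum_if_i(Y_i)$ and with $\sum_i\pi_i\cdot f_i$. The first difference is a martingale given $(Y^n,Z)$. The second is a martingale in the filtration generated by $Z,Y'_1,Y'_2,\dots$. Their increments are bounded, so

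$$\sum_if_i(Y_i)=\sum_i\pi_i\cdot f_i+o(n)\quad\text{in probability}.\tag{6}$$

Indicator functions give the statement about the mean.

**A tilted target.** Fix $\rho\in[0,1]$, and abbreviate $V_i=V_{\rho,\pi_i}$ and $t_i=\pi_iV_i$. If $i$ is erased, draw $\tilde X_i$ uniformly. Otherwise draw it from $(V_i(\cdot\mid Y_i)-\varepsilon/|\mathcal X|)/(1-\varepsilon)$, which is a distribution by Lemma 5.

This uses only $(Z,Y'_{\le i})$ and fresh randomness. Given $(Z,Y'_{<i},\tilde X_{<i})$, the variable $Y_i$ therefore still has law $\pi_i$, and $\tilde X_i$ has law $t_i$. Given $Y^n$ as well, $\tilde X_i$ has law $V_i(\cdot\mid Y_i)$. Martingale concentration and (6) give, in probability,

$$\frac1n\sum_i\log\frac{t_i(\tilde X_i)}{q(\tilde X_i)}=G'_\rho(\hat\tau)+o(1),\qquad\frac1n\sum_i\log\frac{V_i(\tilde X_i\mid Y_i)}{W(\tilde X_i\mid Y_i)}=G_\rho(\hat\tau)-\rho G'_\rho(\hat\tau)+o(1).\tag{7}$$

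**Two changes of measure.** The Bayes critic normalizes the scores $s_z(x)=P(x\mid z)/q^n(x)$. Let $u_z(x)=q^n\{x':s_z(x')\ge s_z(x)\}$, and let $l_z(x)$ be the expected loss when the positive is $x$. The loss is at least $\log2$ whenever a negative scores at least as high. Thus

$$l_z(x)\ge\tfrac15\min\{1,Ku_z(x)\}.$$

Reweighting by $\prod_iq/t_i$ gives $\tilde X^n$ the law $q^n$ given $Z$. Reweighting by $\prod_iW/V_i$ gives it the law $W^n(\cdot\mid Y^n)$ given $(Y^n,Z)$. Hence

$$\mathbb E\Big[\frac1{u_Z(\tilde X^n)}\prod_i\frac{q(\tilde X_i)}{t_i(\tilde X_i)}\Big]=\mathbb E\sum_x\frac{q^n(x)}{u_Z(x)}\le1+n\log\frac1w,$$

$$\mathbb E\Big[\frac{l_Z(\tilde X^n)}{\lambda(Y^n,Z)}\prod_i\frac{W(\tilde X_i\mid Y_i)}{V_i(\tilde X_i\mid Y_i)}\Big]=1.$$

For the inequality, sort the targets by decreasing score and compare the sum with $\int du/u$.

By Markov's inequality, both integrands are at most $n^2$ with probability $1-O(1/n)$. Combining this with (7) gives, in probability,

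$$-\frac1n\log\lambda(Y^n,Z)\le G_\rho(\hat\tau)-\rho G'_\rho(\hat\tau)+[G'_\rho(\hat\tau)-\kappa]_++o(1).\tag{8}$$

**Choosing the tilt.** Inequality (8) no longer involves $\tilde X^n$, and $\hat\tau$ does not depend on $\rho$. A union bound over a finite grid and uniform continuity make it hold for all $\rho\in[0,1]$ at once.

Choose $\rho$ to maximize $G_\rho(\hat\tau)-\rho\kappa$. The first-order conditions, including those at the endpoints, give $[G'_\rho-\kappa]_+=\rho(G'_\rho-\kappa)$. The right side of (8) becomes $e_\kappa(\hat\tau)+o(1)$. □

### B.3 Proof of Theorem 1(a)

Write $E=E(R,\kappa)$. Suppose that, along a subsequence, codes within budget have $\mathcal E(Z)\le e^{-nE'+o(n)}$, where $E\le E'\le e_\kappa(\tau_{\rm id})$.

Apply (5) with $\pi_i=\delta_{Y_i}$. The law of large numbers gives $\lambda_0(Y^n)\le e^{-nE'+o(n)}$ in probability. By (4) and Markov's inequality, the same holds for $\lambda(Y^n,Z)$.

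Pass to a subsequence along which $\hat\tau$ converges in law to a random measure $\tau_\infty$. By Lemma 7, almost surely $\tau_\infty$ is an allocation with $e_\kappa(\tau_\infty)\ge E'$. Lemma 6 then gives $r(\tau_\infty)\ge R$.

For $s\in[0,1]$, choose $i$ uniformly and let $S$ contain each other coordinate independently with probability $s$. Averaging over $(i,S)$, define

$$f_n(s)=\mathbb E\,I(Y_i;Z,Y_S),\qquad g_n(s)=\mathbb E\,I(X_i;Z,Y_S).$$

Both functions are bounded and nondecreasing. Conditional data processing gives $g_n(s')-g_n(s)\le f_n(s')-f_n(s)$ for $s<s'$. The chain rule in random order gives

$$\mathbb E\,r(\hat\tau)=\int_0^1f_n((1-\varepsilon)s)\,ds\le\int_0^1f_n(s)\,ds=\frac{I(Y^n;Z)}n\le R.\tag{9}$$

Therefore $r(\tau_\infty)=R$ almost surely. This forces $E'=E$ and $\tau_\infty\in\mathcal O(R,\kappa)$. Since $E<e_\kappa(\tau_{\rm id})$, no exponent above $E$ is attainable.

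It remains to identify the information. Pass to pointwise limits $f,g$ by Helly's theorem. Both integrals in (9) tend to $R$, so $f((1-\varepsilon)s)=f(s)$ almost everywhere. A monotone function with this property is constant on $(0,1)$. Hence $g$ is also constant there, with value

$$\bar g=\lim\int_0^1g_n((1-\varepsilon)s)\,ds=\lim\mathbb E\,I(\hat\tau)=\mathbb E\,I(\tau_\infty).$$

The chain rule and $I(X_i;Z,X_{<i})\le I(X_i;Z,Y_{<i})$ give $I(X^n;Z)/n\le\int_0^1g_n$.

For the reverse bound, reveal a sparse random set of coordinates, as in pinning arguments (Montanari, 2008; Raghavendra & Tan, 2012). Let $S$ contain each coordinate with probability $\delta$. Independence of the $X_i$ gives

$$I(X^n;Z)\ge\mathbb E\,I(X^n;Z,Y_S)-\delta nH(p)\ge ng_n(\delta)-\delta nH(p).$$

Let $n\to\infty$ and then $\delta\to0$. We obtain $I(X^n;Z)/n\to\mathbb E\,I(\tau_\infty)$, which lies in the stated interval. □

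### B.4 Fixed length and several requests

For an additive source, translating a codeword by an element of $\mathcal Y^n$ translates the set it covers. The codebook of Appendix B.1 eventually covers at least half the inputs. By a union bound, some $\lceil n\log_2|\mathcal Y|\rceil+1$ translates cover all of them. Their union has at most $e^{nR}$ words for large $n$. The converse applies unchanged, so Theorem 1 holds under the fixed-length budget.

*Proof of Proposition 2.* In Appendix B.1, impose one covering constraint per request, each with its own $\rho$. Lemma 7 does not use distinct rows. It applies to all requests with the same $\hat\tau$ if $w$ is the smallest entry of any $W_j$.

Appendix B.3 then needs only one further fact: $\min_je^j_\kappa(\tau)\ge E$ implies $r(\tau)\ge R$. Suppose instead that $r(\tau)<R$. For each $j$ with $e^j_\kappa(\tau)=E$, a maximizing $\rho$ is positive, and $G^j_\rho(\tau)<G^j_\rho(\tau_{\rm id})$. Indeed, by the proof of Lemma 6, equality would confine each posterior to identical rows of $W_j$. That would give $e^j_\kappa(\tau)=e^j_\kappa(\tau_{\rm id})>E$.

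A small admixture of $\tau_{\rm id}$ now raises the minimum above $E$ within budget, a contradiction. □

## C Disagreement for almost every source

Until Appendix C.4, fix $\rho\in(0,1]$. We compare the *prediction problem*, maximizing $I(\tau)$, with the *matching problem*, maximizing $G_\rho(\tau)$. Both have the constraint $r(\tau)\le R$. Equivalently,

$$\int H(\pi)\,d\tau\ge\bar H,\qquad\bar H=H(p)-R.$$

By Carathéodory's theorem, any common optimizer can be replaced by one with a bounded number of atoms. For either problem, let $C$ be the set of all atoms of finitely supported optimizers. Each such atom also occurs in an optimizer of bounded support size.

The value functions, the sets $C$ and the existence of a common optimizer are therefore definable in the real exponential field, jointly in $(p,W,R,\rho)$. This field is o-minimal (Wilkie, 1996). We use the following consequences (van den Dries, 1998):

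- Definable sets are Borel, and those of positive measure have interior.
- An infinite definable set contains an arc.
- A definable family of nonempty sets has a definable selection.
- A definable function on an open set is $C^1$ on a dense open subset.

### C.1 Optimal posteriors form a finite set

Put $g_\pi=W\log(\pi W/q)$ for prediction and $g_\pi=-\log A_{\rho,\pi}$ for matching. The next lemma is the usual self-consistency equation of rate–distortion theory.

**Lemma 8 (Stationarity).** *For each problem there are $\eta>0$ and a positive vector $\nu$ such that every $\pi\in C$ satisfies $\pi=\nu\exp(g_\pi/\eta)$.*

*Proof.* Let $\psi$ be the integrand of the objective. By Lemma 6, the value function has a supergradient $\eta>0$ at $R$. Every optimizer then maximizes $\int(\psi+\eta H)\,d\tau$ over all allocations.

Take a supporting linear function $\pi'\mapsto\alpha\cdot\pi'$ of the concave envelope of $\psi+\eta H$ at $p$. For $\pi\in C$ and every $\pi'$,

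$$\alpha\cdot\pi'\ge\psi(\pi')+\eta H(\pi')\ge\pi'\cdot g_\pi+\eta H(\pi'),$$

with equality at $\pi'=\pi$. The Gibbs variational formula gives $\pi=\exp((g_\pi-\alpha)/\eta)$. □

**Lemma 9 (An isolation lemma).** *Let $\gamma>0$, let $\nu$ be a positive vector, let $\Lambda$ be a linear map from vectors to square matrices, and let $\Gamma$ be a square matrix. Up to scale, the positive vectors $A$ satisfying*

$$cA^{\mathsf T}-\Lambda(cA)\in\mathbb R\Gamma,\qquad c=\nu A^{-1-\gamma},$$

*form a discrete set. Here $cA^{\mathsf T}$ is the outer product and $cA$ the coordinatewise product.*

*Proof.* If $\Gamma$ has rank one, let $c^0$ span its column space, with $c^0(y_0)=1$ for some $y_0$. Otherwise put $c^0=0$ and choose any $y_0$. By homogeneity, assume $A(y_0)=c(y_0)=\nu(y_0)=1$.

Let $\mathcal Z$ be the analytic set of pairs $(A,c)$ with nonzero complex coordinates, normalized in this way, for which $cA^{\mathsf T}-\Lambda(cA)\in\mathbb C\Gamma$. The local branches of $N(A,c)=cA^{1+\gamma}$ differ by constant factors of modulus one. Thus $|N|$ and the local fibers of $N$ on $\mathcal Z$ are well defined. Let $\mathcal K$ consist of the points with $|N|=\nu$ that are not isolated in their fiber. It suffices to show that $\mathcal K$ is empty.

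We use two standard facts (Łojasiewicz, 1991). The local fiber dimension of a holomorphic map is upper semicontinuous, so $\mathcal K$ is closed in $\mathcal Z$. A nonisolated point of an analytic set lies on a nonconstant holomorphic disc in that set. Each point of $\mathcal K$ therefore lies on such a disc within its fiber, and this disc lies in $\mathcal K$.

Suppose a sequence in $\mathcal K$ leaves every compact subset of $\mathcal Z$. Then $\max|A|/\min|A|\to\infty$. Since $|c|=\nu|A|^{-1-\gamma}$,

$$\|cA\|\asymp(\min|A|)^{-\gamma},\qquad\|cA^{\mathsf T}\|\asymp(\min|A|)^{-1-\gamma}\max|A|.$$

Every limit of $cA^{\mathsf T}/\|cA^{\mathsf T}\|$ thus lies in $\mathbb C\Gamma$. Hence $\Gamma$ has rank one and $c\to c^0$.

It follows that $\|c-c^0\|^2$ attains its maximum on $\mathcal K$, if $\mathcal K$ is nonempty. On a disc through a maximizer, the maximum principle makes $c$ constant. Since $N$ is constant there, so is $A$. This contradicts the choice of the disc. □

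**Lemma 10 (Generic finiteness).** *For either problem, if the value function is differentiable in $W$ at $(p,W,R)$, then $C$ is finite.*

*Proof.* Suppose the integrand $\psi$ depends smoothly on a parameter in which the optimal value is differentiable. Each finitely supported optimizer gives a smooth lower bound touching the value function. All such optimizers therefore have the same $\int\nabla\psi\,d\tau$.

Let $\sigma$ be a finitely supported signed measure on $C$ with $\int\pi\,d\sigma=0$ and $\int H\,d\sigma=0$. Averaging optimizers gives one, $\tau$, that charges the whole support of $\sigma$. For small $\delta$, both $\tau\pm\delta\sigma$ are feasible and hence optimal. So $\int\nabla\psi\,d\sigma=0$. By linear duality, each component of $\nabla\psi$, as a function on $C$, belongs to

$$\mathcal V=\operatorname{span}\{\pi(y)\ (y\in\mathcal Y),\ H(\pi)\}.$$

**Prediction.** Subtract $H(q)$ from the value and use $\psi=-H(\pi W)$. Fix $x,x'$ and put $f=\log\big((\pi W)(x)/(\pi W)(x')\big)$. Moving mass from $W(x'\mid y)$ to $W(x\mid y)$ shows that $f\pi(y)\in\mathcal V$ for every $y$. Thus $(f\,\mathrm{Id}-T)\pi=H(\pi)b$ on $C$, for a fixed matrix $T$ and vector $b$.

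Unless $f$ is an eigenvalue of $T$, the posterior $\pi$ is proportional to the polynomial vector $\operatorname{adj}(f\,\mathrm{Id}-T)b$. The definition of $f$ then gives $e^fP_1(f)=P_2(f)$, for fixed polynomials with $P_1\ne0$. This equation has finitely many real roots by Rolle's theorem. Hence $\pi W$ takes finitely many values on $C$. It determines $\pi$ by Lemma 8.

**Matching.** For a positive matrix $M$, put $\psi_M(\pi)=\max_t-\pi\cdot\log(Mt^{-\rho})$. This equals $\varphi_\rho$ when $M=W\operatorname{diag}(q^\rho)$. Rescaling the rows of $M$ only adds a linear function of $\pi$.

For general $M$, let $t_p$ be the maximizer at $\pi=p$, and normalize the rows of $M\operatorname{diag}(t_p^{-\rho})$ to obtain a channel $W'$. Stationarity gives $t_p=pW'$. So $M$ is a row rescaling of $W'\operatorname{diag}((pW')^\rho)$. Both $W'$ and the row factors are smooth in $M$. The optimal value is therefore differentiable in $M$ at $W\operatorname{diag}(q^\rho)$.

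Put $A=A_{\rho,\pi}$ and $c=\pi/A$. The derivative of $\psi_M$ in $M(y,x)$ is $-c(y)t(x)^{-\rho}$. Multiplying by $M(y',x)$ and summing over $x$ shows that $c(y)A(y')\in\mathcal V$. Thus $cA^{\mathsf T}=\Lambda(cA)+H(\pi)\Gamma$ on $C$, for fixed $\Lambda$ and $\Gamma$.

Lemma 8 gives $c=\nu A^{-1-1/\eta}$. It also shows that the continuous map from $\pi\in C$ to the direction of $A$ is injective. By Lemma 9, $C$ contains no arc. Being definable, it is finite. □

### C.2 Two ways to change the source

Fix a base channel $W$. For a nonzero vector $a\ge0$ on $\mathcal X$, define

$$W_a(x\mid y)=\frac{W(x\mid y)a(x)}{(Wa)(y)},\qquad b^a_\pi(x)=\sum_y\frac{\pi(y)W(x\mid y)}{(Wa)(y)},\qquad\Phi_\pi(a)=a^{1+1/\rho}\,b^a_\pi.$$

The vector $b^a_\pi$ is positive and linear in $\pi$, and $\pi W_a=ab^a_\pi$.

The equation $\Phi_\pi(a)=h$ says that $a=(h/t)^\rho$ on the support of $h$, where $t=\pi W_a$. This is the stationarity condition for maximizing $-\pi\cdot\log W(h/t)^\rho$ over distributions $t$ on that support. As in Lemma 5, it has exactly one solution.

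So $\Phi_\pi$ is a support-preserving bijection of the nonzero nonnegative vectors. It is continuous and homogeneous of positive degree, hence a homeomorphism. On a fixed support, its Jacobian in logarithmic coordinates is $(1+1/\rho)\mathrm{Id}-P$ for a stochastic matrix $P$. This is invertible, so $\Phi_\pi^{-1}(h)$ is analytic in $(\pi,h)$ on each support.

For positive $a$, consider the source $(p,W_a)$ and put $h=\Phi_p(a)$. Its target marginal is $ab^a_p$. Substitution in (2) shows that, for this source,

$$A_{\rho,\pi}=\frac{W\Phi_\pi^{-1}(h)}{Wa}.$$

Up to linear functions of $\pi$, **the prediction integrand depends only on $a$, and the matching integrand depends only on $h$.** We can change $p$ while holding either one fixed.

Take distinct positive posteriors $\pi_0,\pi_1$, and put $\ell=\log(\pi_1/\pi_0)$. Write $\pi_s=(1-s)\pi_0+s\pi_1$, with corresponding $b^a_s$ and $\Phi_s$. If both posteriors are atoms of a common optimizer, Lemma 8 gives

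$$W_a\log(b^a_1/b^a_0)\in\mathbb R\ell,\tag{P}$$

$$\log W\Phi_1^{-1}(h)-\log W\Phi_0^{-1}(h)\in\mathbb R\ell.\tag{M}$$

These are closed conditions on $a$ and $h$, respectively, including at vectors with zero coordinates.

Starting from $a$, apply $\Phi_{s_1},\Phi_{v_1}^{-1},\Phi_{s_2},\Phi_{v_2}^{-1},\dots$ in turn. Call $a$ *coherent* if, for all parameters in $[0,1]$, the result satisfies (P) after every even number of steps, including zero, and (M) after every odd number.

**Lemma 11 (Coherence forces equal predictions).** *Every coherent $a$ satisfies $\Phi_0(a)=\Phi_1(a)$.*

*Proof.* Take a counterexample with minimal support $S$, and restrict all vectors to $S$.

**Reaching the boundary.** Put $h_s=(1-s)\Phi_0(a)+s\Phi_1(a)$, which equals $\Phi_s(a)$ on $[0,1]$. For every $s$ we have $\sum_xh_sa^{-1/\rho}=1$. There is therefore a first $s_+>1$ at which some, but not all, coordinates vanish. Call the vanishing set $S_0$, and put $S_1=S\setminus S_0$.

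The identities defining coherence are analytic in the first parameter on $[0,s_+)$. Hence $h_s$ satisfies (M) there, and $a_v=\Phi_v^{-1}(h_s)$ is coherent for every $v\in[0,1]$. By continuity this also holds at $s_+$.

The coherent vector $a^\circ=\Phi_0^{-1}(h_{s_+})$ has support $S_1$. Minimality gives $\Phi_0(a^\circ)=\Phi_1(a^\circ)$. Thus $\Phi_v^{-1}(h_{s_+})=a^\circ$ for all $v$. Writing $b_v^\circ=b_v^{a^\circ}$, we also have $b_0^\circ=b_1^\circ$ on $S_1$.

Put $\beta=\rho/(1+\rho)\le1/2$ and $s=s_+-\xi^{1/\beta}$. On $S_0$ we have $h_s^\beta=d^\beta\xi$ for a positive vector $d$. On $S_1$ we have $h_s^\beta=h_{s_+}^\beta+O(\xi^2)$.

The vector $a_v$ solves $a_v=h_s^\beta(b_v^{a_v})^{-\beta}$. At $\xi=0$, the Jacobian of this equation in $a_v$ is block triangular. Its $S_0$ block is the identity, and its $S_1$ block is similar to $\mathrm{Id}-\beta P$ with $P$ stochastic. The implicit function theorem gives

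$$a_v=a^\circ+\xi\alpha_v+O(\xi^2),\qquad\alpha_v=(d/b_v^\circ)^\beta\ \text{ on }S_0.$$

Since $\pi_0\cdot\ell<0<\pi_1\cdot\ell$, some $s_*\in(0,1)$ has $\pi_{s_*}\cdot\ell=0$. On $S_0$, define

$$z=b_1^\circ/b_0^\circ,\qquad z_*=1+s_*(z-1),\qquad\mu=d^\beta(b_0^\circ)^{1-\beta}>0.$$

**What prediction requires.** Average (P) at $a_v$ against $\pi_{s_*}$, and subtract the identity $\sum_xa_v(b_1-b_0)=0$. With every $b$ evaluated at $a_v$, this gives

$$\sum_xa_v\big\{b_{s_*}\log(b_1/b_0)-b_1+b_0\big\}=0.$$

On $S_1$ we have $b_1-b_0=O(\xi)$, so those terms are $O(\xi^2)$. The coefficient of $\xi$ yields

$$\sum_{x\in S_0}\mu\,(1+v(z-1))^{-\beta}\,(z_*\log z-z+1)=0\qquad(0\le v\le1).$$

The functions $v\mapsto(1+v(z-1))^{-\beta}$ are linearly independent for distinct $z$, since their Taylor coefficients form a Vandermonde system. The last factor depends only on $z$, and $\mu>0$. Consequently, at each $x\in S_0$,

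$$\int_1^z(z_*-u)\,\frac{du}u=0.\tag{10}$$

For $z\ne1$, this says that $z_*$ is the logarithmic mean of $1$ and $z$. That mean is less than $(1+z)/2$, so $(s_*-\frac12)(z-1)<0$. All values $z\ne1$ therefore lie on the same side of $1$.

**What matching requires.** Average (M) at $h_s$ against $\pi_{s_*}$. The coefficient of $\xi$ gives

$$\sum_{x\in S}b^\circ_{s_*}(\alpha_0-\alpha_1)=0.$$

Expanding the normalization $\sum_xh_sa_v^{-1/\rho}=1$ gives

$$\sum_{x\in S_1}b^\circ_{s_*}\alpha_v=\rho\sum_{x\in S_0}d^\beta(b_v^\circ)^{1-\beta}.$$

Substitute this for $v=0,1$, and use $\rho=\beta/(1-\beta)$:

$$0=\sum_{x\in S_0}\mu\big\{z_*(1-z^{-\beta})-\rho(z^{1-\beta}-1)\big\}=\beta\sum_{x\in S_0}\mu\int_1^z(z_*-u)\,u^{-\beta}\,\frac{du}u.$$

By (10), each integral equals

$$\int_1^z(z_*-u)(u^{-\beta}-z_*^{-\beta})\,\frac{du}u.$$

Its integrand is positive except at $u=z_*$, so the integral has the sign of $z-1$. These signs cannot cancel. Hence $z=1$ throughout $S_0$.

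**The remaining case.** We now have $b_0^\circ=b_1^\circ$ on all of $S$. Equivalently, the vector $\zeta=(\pi_1-\pi_0)/Wa^\circ$ satisfies $\zeta\cdot Wf=0$ for every $f$ supported on $S$.

Condition (P) at the original $a$ reads $W\big(a\log(b_1^a/b_0^a)\big)=\eta\,\ell\,Wa$ for some real $\eta$. Taking the inner product with $\zeta$ gives

$$\eta\sum_y(\pi_1-\pi_0)(y)\,\ell(y)\,\frac{(Wa)(y)}{(Wa^\circ)(y)}=0.$$

The sum is positive, so $\eta=0$. Averaging (P) against $\pi_1$ then gives $D(\pi_1W_a\|\pi_0W_a)=0$. Thus $\Phi_0(a)=\Phi_1(a)$, a contradiction. □

### C.3 Common optimizers occur on a null set

**Proposition 12 (Generic separation).** *For each $\rho\in(0,1]$, the set of $(p,W,R)$ at which $I$ and $G_\rho$ have a common optimizer has measure zero.*

*Proof.* Otherwise this set contains an open set $\Omega$. Shrink $\Omega$ so that the rows are distinct and both value functions are $C^1$. By Lemma 10, both sets $C$ are finite throughout $\Omega$.

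Shrink it again so that a common optimizer can be selected with a fixed number of distinct atoms, whose locations and positive weights vary continuously. There are at least two atoms, because the optimizer has rate $R>0$.

We first show that the selected atoms persist under small changes of a particular kind. For a fixed channel, persistence of this sort is observed by Hsu et al. (2018). At a point of $\Omega$, change the weights of the selected optimizer $\tau$ by a small signed measure $\sigma$ of total mass zero. Change $(p,\bar H)$ by $\int(\pi,H(\pi))\,d\sigma$, holding either $a$ or $h$ fixed. By Appendix C.2, one of the two problems keeps its integrand up to a linear function, which we discard.

Let $\tau'$ be the selected optimizer at the new point. For that problem it is at least as good as the feasible measure $\tau+\sigma$. Then $(\tau'+\tau-\sigma)/2$ is feasible at the old point and at least as good as $\tau$. The atoms of $\tau'$ therefore belong to the old finite set $C$. By continuity, they are the atoms of $\tau$. The selected atoms consequently stay fixed along any path in $\Omega$ made of such changes.

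Fix a base point $(p,W,R)\in\Omega$, corresponding to $a=\mathbf 1$. Let $\Pi$ be the convex hull of its selected atoms, and let $\pi_0,\pi_1$ be two of them. The point $p$ lies in the relative interior of $\Pi$.

Move $p$ to $p_1$ with $a$ fixed, then to $p_1'$ with $h$ fixed, and continue alternately. The successive vectors are

$$\Phi_{p_1}(\mathbf 1),\qquad\Phi_{p_1'}^{-1}\Phi_{p_1}(\mathbf 1),\qquad\dots$$

For a fixed number of steps, the path stays in $\Omega$ when all $p_j,p_j'\in\Pi$ are close enough to $p$. These vectors then satisfy (M) and (P) alternately, with the same $\pi_0,\pi_1$.

Those conditions are analytic identities in the $p_j,p_j'$. They therefore hold throughout $\Pi$, and in particular on the segment from $\pi_0$ to $\pi_1$. So $\mathbf 1$ is coherent. Lemma 11 gives $\pi_0W=\pi_1W$, and Lemma 8 for prediction then gives $\pi_0=\pi_1$. This is a contradiction. □

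### C.4 Proof of Theorem 3

Call $\rho\in(0,1]$ *exceptional* for $(p,W,R)$ if $I$ and $G_\rho$ have a common optimizer. By Proposition 12 and Fubini's theorem, for almost every $(p,W,R)$ the exceptional values form a null set that omits $1$. This set is definable, hence finite. Fix such a triple with distinct rows.

Let $F$ be the set of $\kappa\in[0,B(R))$ for which some $\tau\in\mathcal O(R,\kappa)$ has $I(\tau)=B(R)$. For $\kappa\in F$, choose such a $\tau$ and a $\rho$ attaining $e_\kappa(\tau)$. Since $E(R,\kappa)>0$, we have $\rho>0$. The allocation $\tau$ maximizes $G_\rho$ within budget, so $\rho$ is exceptional. In particular $\rho<1$. At $\kappa=0$ we could choose $\rho=1$, so $0\notin F$.

Suppose $\kappa_1,\kappa_2\in F$ give the same $\rho$, and let $\tau_1$ be the allocation chosen for $\kappa_1$. Since $\tau_1$ maximizes $G_\rho$, the pair $(\tau_1,\rho)$ attains both $E(R,\kappa_1)$ and $E(R,\kappa_2)$. As $\rho$ is interior, $\kappa_1=G'_\rho(\tau_1)=\kappa_2$. Hence $F$ is finite.

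For $\kappa\in[0,B(R))\setminus F$, compactness gives

$$c=B(R)-\max_{\tau\in\mathcal O(R,\kappa)}I(\tau)>0.$$

Theorem 1(a) proves part (a), and Theorem 1(b) proves part (b). □

## D A source that meets the candidate ceiling

*Proof of Theorem 4.* Put $R_0=\frac12\log2$ and $\kappa_0=\theta R_0$. Write $B_0,E_0$ for the quantities of a uniform bit observed through a binary symmetric channel. As the crossover probability moves from $0$ to $1/2$, the value $B_0(R_0)$ moves continuously from $R_0$ to $0$. Choose it so that $B_0(R_0)=(\theta+\epsilon/2)R_0$. Then $E_0(R_0,\kappa_0)>0$.

For a large even $m$, let $Y=(S,T)$ have independent parts. The symbol $S$ is uniform on a cyclic group of order $2^{m/2}$. Its target $X_S$ copies it, except that with probability $\delta=\epsilon/2$ it is redrawn uniformly. The string $T$ has $m$ uniform bits, and its target $X_T$ passes them independently through the chosen channel. This source is additive and positive, with distinct rows.

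Put $R=mR_0$ and $\kappa=m\kappa_0$. Storing $S$ uses rate $R$ and retains at least $(1-\delta)R-\log2$ nats. For large $m$, therefore, $B(R)\ge(1-\epsilon)R>\kappa$.

Write $B^T,E^T$ for the quantities of the string alone. Since $n$ strings are $mn$ bits, $B^T(mr)=mB_0(r)$. Theorem 1 likewise gives $E^T(mr,\kappa)=mE_0(r,\kappa_0)$ for $0\le r\le R_0$, with both sides zero when $B_0(r)\le\kappa_0$. Ignoring $S$ shows that $E(R,\kappa)\ge mE_0(R_0,\kappa_0)$.

Take $\tau\in\mathcal O(R,\kappa)$, and let $\tau_T$ be the law of the $T$-marginal $\pi_T$ of its posterior. In (3), choose a channel that outputs a uniform $X_S$ and treats $T$ optimally. The true symbol channel is at least $\delta$ times the uniform distribution. Thus

$$\varphi_\rho(\pi)\le\log(1/\delta)+\varphi^T_\rho(\pi_T)$$

for every $\rho$, and consequently

$$E_0\big(r(\tau_T)/m,\kappa_0\big)\ge E_0(R_0,\kappa_0)-\frac{\log(1/\delta)}m.$$

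By Lemma 6, $r(\tau_T)=R-o(m)$, uniformly over $\tau\in\mathcal O(R,\kappa)$.

For the corresponding single-letter code $U$, we have $I(S;U\mid T)=r(\tau)-r(\tau_T)=o(m)$. Independence of the two parts and data processing give

$$I(\tau)=I(X_T;U)+I(X_S;U\mid X_T)\le mB_0(R_0)+I(S;U\mid T)=(\theta+\epsilon/2)R+o(m).$$

Fix $m$ large enough that this is at most $(\theta+\epsilon)R$. Theorem 1(a) gives the upper bound, and Theorem 1(b) gives the lower bound. Appendix B.4 covers the fixed-length budget. □
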